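\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ru}{R_{\mathrm{u}}}
\newcommand{\Rk}{R_{\mathrm{k}}}
\newcommand{\darrow}{\stackrel{d}{\longrightarrow}}

\title{Optimal measures of concordance when the margins are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare all measures of concordance, under all estimators and with unknown margins, in terms of asymptotic mean squared error. Koike and Hofert showed that Blomqvist's beta is optimal among transformed rank correlations when the margins are known and a canonical estimator is used. We remove these three restrictions. Let $s$ be continuous and even on $[-1,1]$ and positive in the interior. Then some measure of concordance $\kappa$ can be estimated with mean squared error at most $\{s^2(\kappa)+o(1)\}/n$, uniformly over all distributions with continuous margins, if and only if $\int_{-1}^1\rd x/s(x)<\pi$. In particular, the infimum of the worst asymptotic risk is $4/\pi^2$, and it is $1$ on the scale shared by the classical coefficients. Both values are the same as for known margins. They are approached by a new measure, which replaces the medians in Blomqvist's beta by a mountain pass of the quadrant probabilities. Blomqvist's beta itself loses its optimality: its worst risk is at least $4$, whereas that of Kendall's tau is $27/16$.
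\end{abstract}

\section{Introduction}

Two random variables are concordant to the extent that they tend to be large together and small together. For continuous margins this tendency is determined by the copula $C$, and a measure of concordance \cite{scarsini} summarizes it by a number $\kappa(C)\in[-1,1]$. Spearman's rho $\rho_{\mathrm S}$, Blomqvist's beta $\beta(C)=4C(1/2,1/2)-1$ \cite{blomqvist}, Gini's gamma and Kendall's tau $\tau$ all satisfy the axioms, so a further criterion is needed to choose among them.

Koike and Hofert \cite{KH} proposed accuracy of estimation as such a criterion. They studied the transformed rank correlations of \cite{HK}, that is, $\kappa_G(C)=\E[G^{-1}(U)G^{-1}(V)]$ for $(U,V)\sim C$ and a symmetric distribution $G$ with mean zero and variance one. They estimated $\kappa_G$ by the corresponding mean of a sample from $C$. Their main result \cite[Sections 4.2--4.3]{KH} is that $\beta$, whose asymptotic variance is $1-\beta^2$, is the only $\kappa_G$ that minimizes both the best and the worst asymptotic variance over a sufficiently rich set of copulas. A sample from $C$ is available only if the margins are known. They therefore asked what happens for unknown margins, and also for measures of concordance outside their class and for other estimators of $\tau$.

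In related work, Schmid and Schmidt \cite{SS} derived the limit law of the rank-based estimator of $\beta$. Genest and Segers \cite{GS} showed that, under a positive dependence condition, plugging in the empirical copula is more efficient than plugging in the empirical distribution function of a sample from $C$. Variance bounds for the sample versions of $\tau$ and $\rho_{\mathrm S}$ go back to \cite{DK,hoeffding}. Measures of concordance of degree one and two are characterized in \cite{ET} and \cite{KT}. We know of no earlier optimality result that covers all measures of concordance.

The aim of this paper is to give such a result. Our starting point is that $\beta(C)$ is the value at the center of the unit square of the function
\begin{equation}\label{eq:q}
q_C(u,v)=1-2u-2v+4C(u,v).
\end{equation}
Estimating the margins moves the point of evaluation by $O(n^{-1/2})$, which adds an error proportional to the gradient of $q_C$. This suggests evaluating $q_C$ at a saddle point. We use the mountain pass level of $q_C$, a notion borrowed from critical point theory \cite{AR}. This level exists for every copula, is a measure of concordance, and can be computed without reference to the margins. The closest earlier construction we know is the greatest deviation coefficient of Gideon and Hollister \cite{GH}; see Remark~\ref{rem:GH}.

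Our main result, Proposition~\ref{prop:main}, determines which bounds $s^2(\kappa)$ on the asymptotic mean squared error can be met by some measure of concordance $\kappa$ when the margins are unknown. They are exactly those with
\[
\int_{-1}^1\frac{\rd x}{s(x)}<\pi .
\]
With known margins the integral still cannot exceed $\pi$, and the variance $1-\beta^2$ found in \cite{KH} gives equality. Thus that variance is extremal among all measures of concordance and all estimators. With unknown margins it can be approached arbitrarily closely by rank statistics, but it cannot be reached. We also show that a nearly optimal measure is nearly determined on all elliptical and Archimedean copulas, and that transformed rank correlations stay a fixed distance from the optimum.

Section~\ref{sec:measures} introduces the new measures. Section~\ref{sec:estimation} treats their estimation and sets up the comparison. Optimality and its uniqueness are the subject of Section~\ref{sec:optimal}, and the classical coefficients are examined in Section~\ref{sec:classical}. Section~\ref{sec:conclusion} discusses limitations, and Section~\ref{sec:proofs} contains the proofs.

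\section{Path-based measures of concordance}\label{sec:measures}

Let $\mathcal F$ be the space of continuous real functions on $[0,1]^2$ with the supremum norm $\|\cdot\|$, and let $\mathcal C_2\subset\mathcal F$ be the compact set of copulas. As usual, $M(u,v)=\min(u,v)$, $W(u,v)=\max(u+v-1,0)$ and $\Pi(u,v)=uv$. For $(U,V)\sim C$, the copulas of $(V,U)$ and $(1-U,V)$ are written $C^\top$ and $C^\nu$. Let $\mathcal P$ be the set of distributions on $\IR^2$ with continuous margins, and let $C_P$ be the copula of $P\in\mathcal P$. We regard $\mathcal C_2$ as a subset of $\mathcal P$.

\begin{definition}[Measures of concordance]
A continuous map $\kappa:\mathcal C_2\to\IR$ is a \emph{measure of concordance} if it is nondecreasing in the pointwise order, $\kappa(M)=1$, $\kappa(C^\top)=\kappa(C)$ and $\kappa(C^\nu)=-\kappa(C)$. It has \emph{degree one} if it is affine under mixtures. It is \emph{calibrated} if
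\[
\kappa\Bigl(\frac{1+\theta}2M+\frac{1-\theta}2W\Bigr)=\theta,\qquad\theta\in[-1,1].
\]
\end{definition}

The axioms imply $\kappa(W)=-1$, $\kappa(\Pi)=0$ and $|\kappa|\le1$, and they are equivalent to those of \cite{scarsini}. Gini's gamma and all $\kappa_G$ have degree one. The left side of the last display is always odd in $\theta$, so every measure that is at most quadratic under mixtures is calibrated. This includes $\tau$.

For $z=(u,v)$ and a distribution $P$ on $[0,1]^2$, put
\[
q_P(z)=\E\bigl[(1-2\cdot\one_{\{X\le u\}})(1-2\cdot\one_{\{Y\le v\}})\bigr],\qquad (X,Y)\sim P.
\]
This is the probability of the two concordant quadrants at $z$ minus that of the two discordant ones. For a copula it reduces to \eqref{eq:q}, and
\begin{equation}\label{eq:boundary}
q_C(u,v)=1-2|u-v|\quad\text{on the boundary of }[0,1]^2 .
\end{equation}
Let $\Gamma_1$ be the set of continuous paths in $[0,1]^2$ joining $(0,0)$ and $(1,1)$, and $\Gamma_2$ the set of those joining $(0,1)$ and $(1,0)$. For $f\in\mathcal F$, let
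\[
\Phi_1(f)=\sup_{\gamma\in\Gamma_1}\min_{z\in\gamma}f(z),\qquad
\Phi_2(f)=\inf_{\gamma\in\Gamma_2}\max_{z\in\gamma}f(z),\qquad
\Phi=\frac{\Phi_1+\Phi_2}2 .
\]
The functional $\Phi$ is not differentiable everywhere. To smooth it we use the random function
\begin{equation}\label{eq:Z}
Z(u,v)=xy+\sum_{i,j\ge0,\ i+j\ge2}4^{-i-j}\,\xi_{ij}\,x^iy^j,\qquad x=2u-1,\quad y=2v-1,
\end{equation}
where the $\xi_{ij}$ are independent and uniform on $[-1,1]$. Averaging over countably many small perturbations is a standard way of smoothing Lipschitz functions on Banach spaces; see \cite{FWZ,johanis}.

\begin{definition}[Mountain pass beta]
The \emph{mountain pass beta} of $C\in\mathcal C_2$ is $\beta_0(C)=\Phi(q_C)$. Its smoothed versions are
\[
\beta_\eps(C)=\E\bigl[\Phi(q_C+\eps Z)\bigr],\qquad\eps>0 .
\]
\end{definition}

\begin{definition}[Saddle copulas]
A point $(u_0,v_0)$ is a \emph{saddle} of $C$ if it minimizes $q_C$ on the segment $\{u-v=u_0-v_0\}\cap[0,1]^2$ and maximizes $q_C$ on the segment $\{u+v=u_0+v_0\}\cap[0,1]^2$. Let $\mathcal S$ be the set of copulas with a saddle, and $\mathcal S_0$ the set of those for which $(1/2,1/2)$ is a saddle.
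\end{definition}

\begin{proposition}[Basic properties of $\beta_\eps$]\label{prop:basic}
Let $\eps\ge0$ and $C\in\mathcal C_2$.
\begin{enumerate}
\item \emph{Minimax formula}: $\beta_0(C)=\Phi_1(q_C)=\Phi_2(q_C)$.
\item \emph{Freedom from the margins}: $\beta_0(C_P)=\Phi(q_P)$ for every $P\in\mathcal P$ concentrated on $[0,1]^2$.
\item \emph{Saddles}: If $z_0$ is a saddle of $C$, then $\beta_0(C)=q_C(z_0)$. If $C\in\mathcal S_0$, then $\beta_\eps(C)=\beta(C)$.
\item \emph{Axioms}: $\beta_\eps$ is a calibrated measure of concordance, and $|\beta_\eps-\beta_0|\le3\eps/2$.
\item \emph{Extreme values}: $|\beta_0(C)|=1$ only if $C\in\{M,W\}$.
\end{enumerate}
\end{proposition}

The last property fails for $\beta$, a drawback noted in \cite{KH}.

\begin{example}[Saddle copulas]\label{ex:saddle}\hfill
\begin{enumerate}
\item \emph{Fr\'echet copulas}. The set $\mathcal S_0$ is convex and contains $M$, $\Pi$ and $W$, so it contains all their mixtures.
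\item \emph{Elliptical copulas}. Write $(X,Y)=R(\cos\Theta,\cos(\Theta-\alpha))$ with $\alpha\in[0,\pi]$ and $\Theta$ uniform on the circle and independent of $R>0$. Given $R$, the events $\{X>t\}$ and $\{Y>t\}$ are an arc and its rotation by $\alpha$. Their symmetric difference has probability at most $\alpha/\pi$, with equality for $t=0$. Hence $q_C(u,u)\ge q_C(1/2,1/2)$. The same argument for $(-X,Y)$ shows that $C\in\mathcal S_0$.
\item \emph{Archimedean copulas}. Convexity of the generator gives $C(u+t,u-t)\le C(u,u)$. So any minimizer of $q_C$ on the diagonal is a saddle, and
\[
\beta_0(C)=1-4\max_{0\le u\le1}\{u-C(u,u)\}.
\]
For the Clayton copula with parameter $1$ we get $\beta_0=8\sqrt2-11\approx0.314$, whereas $\beta=1/3$.
\end{enumerate}
\end{example}

\begin{remark}[The greatest deviation coefficient]\label{rem:GH}
If $\Gamma_1$ and $\Gamma_2$ are replaced by the two diagonals, $\Phi(q_C)$ becomes $2\max_uC(u,1-u)-2\max_u\{u-C(u,u)\}$. This is the population version of the coefficient of \cite{GH}, whose limit law under independence was found in \cite{GPP}. The diagonals are not preserved by separate transformations of the two margins. Optimizing over all paths is what yields Proposition~\ref{prop:basic} Part~2.
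\end{remark}

\section{Estimation and comparison of measures of concordance}\label{sec:estimation}

\subsection{Rank-based estimator of $\beta_\eps$}

Consider an i.i.d.\ sample of size $n$ from $P\in\mathcal P$, with componentwise ranks $(R_{i1},R_{i2})$. The empirical checkerboard copula $\hat C_n$ spreads mass $1/n$ uniformly over each square $[(R_{i1}-1)/n,R_{i1}/n]\times[(R_{i2}-1)/n,R_{i2}/n]$. We estimate $\beta_\eps$ by
\[
\hat\beta_\eps=\beta_\eps(\hat C_n).
\]
The law of this rank statistic depends on $P$ only through $C_P$. No smoothness of the copula is assumed below.

We say that $f\in\mathcal F$ has a \emph{strict pass} at $z_0$ if $z_0$ is the unique minimizer of $f$ on some path in $\Gamma_1$ and the unique maximizer of $f$ on some path in $\Gamma_2$. For example, $q_\Pi$ has a strict pass at $(1/2,1/2)$.

\begin{proposition}[Variance of $\hat\beta_0$]\label{prop:var0}
For every $P\in\mathcal P$ with copula $C$, the following hold:
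\begin{enumerate}
\item $n\Var(\hat\beta_0)\le1$ for all $n$;
\item $\limsup_{n\to\infty}n\Var(\hat\beta_0)\le1-\beta_0^2(C)$;
\item if $q_C$ has a strict pass, then $\sqrt n\{\hat\beta_0-\beta_0(C)\}\darrow\N(0,1-\beta_0^2(C))$.
\end{enumerate}
\end{proposition}

In terms of variance, $\beta_0$ thus does with unknown margins what $\beta$ does with known margins. When several passes have the same height, however, $\hat\beta_0$ may have a bias of order $n^{-1/2}$. Smoothing removes this bias at an arbitrarily small cost.

\begin{proposition}[Asymptotic normality of $\hat\beta_\eps$]\label{prop:clt}
Let $0<\eps\le1/4$. For every $C\in\mathcal C_2$ there is a number
\[
\sigma_\eps^2(C)\le1-\beta_\eps^2(C)+30\eps
\]
with the following property. If the $n$th sample has copula $C_n$ and $C_n\to C$, then
\[
\sqrt n\{\hat\beta_\eps-\beta_\eps(C_n)\}\darrow\N(0,\sigma_\eps^2(C)),
\]
and the second moments converge as well. If $C\in\mathcal S_0$, then $\sigma_\eps^2(C)=1-\beta^2(C)$.
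\end{proposition}

\subsection{Attainable profiles and worst asymptotic risk}

Once all estimators are admitted, bias has to be counted, and bounds have to be uniform in order to exclude superefficiency. A \emph{profile} is a continuous even function $s:[-1,1]\to[0,\infty)$ that is positive on $(-1,1)$. Put
\[
S(t)=\int_0^t\frac{\rd x}{s(x)},\qquad\Lambda(s)=\int_{-1}^1\frac{\rd x}{s(x)}=2S(1)\in(0,\infty].
\]

\begin{definition}[Attainable profiles]
A measure of concordance $\kappa$ \emph{attains $s$ with unknown margins} if there are estimators $T_n$, based on $n$ i.i.d.\ observations, such that
\[
\limsup_{n\to\infty}\,\sup_{P\in\mathcal P}\Bigl[n\,\E_P\{T_n-\kappa(C_P)\}^2-s^2(\kappa(C_P))\Bigr]\le0 .
\]
Its \emph{worst asymptotic risk} is
\[
\Ru(\kappa)=\limsup_{n\to\infty}\,\inf_{T_n}\,\sup_{P\in\mathcal P}n\,\E_P\{T_n-\kappa(C_P)\}^2 .
\]
Attainment \emph{with known margins} and the risk $\Rk(\kappa)$ are defined with $\mathcal C_2$ in place of $\mathcal P$.
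\end{definition}

Clearly $\Rk\le\Ru$. For $r>0$, either risk is at most $r$ if and only if the constant profile $\sqrt r$ is attained in the corresponding model. The canonical estimator of $\beta$ in \cite{KH} is unbiased with variance $(1-\beta^2)/n$. So $\beta$ attains $s(x)=\sqrt{1-x^2}$ with known margins, and for this profile $\Lambda(s)=\pi$.

\section{Optimal measures of concordance}\label{sec:optimal}

\subsection{Optimality of the mountain pass beta}

The following is the main result of the paper.

\begin{proposition}[Characterization of attainable profiles]\label{prop:main}
Let $s$ be a profile.
\begin{enumerate}
\item If some measure of concordance attains $s$ with known margins, then $\Lambda(s)\le\pi$.
\item Some measure of concordance attains $s$ with unknown margins if and only if $\Lambda(s)<\pi$.
\end{enumerate}
If $\Lambda(s)<\pi$, one can take $\kappa=\phi\circ\beta_\eps$ and $T_n=\phi(\hat\beta_\eps)$, for some $\eps>0$ and some odd, increasing, continuously differentiable bijection $\phi$ of $[-1,1]$. This estimator is asymptotically normal at every copula $C$. Its asymptotic variance is at most $s^2(\kappa(C))$ and vanishes at $M$ and $W$.
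\end{proposition}

\begin{corollary}[Optimal worst asymptotic risk]\label{cor:risk}\hfill
\begin{enumerate}
\item Over all measures of concordance,
\[
\inf_\kappa\Rk(\kappa)=\inf_\kappa\Ru(\kappa)=\frac4{\pi^2},
\]
and the second infimum is not attained.
\item Over all calibrated measures of concordance, both infima equal $1$. More precisely, $\Rk(\kappa)\ge1$ for every calibrated $\kappa$, and $\Ru(\beta_\eps)\le1+30\eps$ for $0<\eps\le1/4$.
\end{enumerate}
\end{corollary}

The drop from $1$ to $4/\pi^2$ is a change of scale, namely the classical arcsine transformation of a proportion. Part~2 is therefore the appropriate benchmark for $\kappa_G$ and $\tau$.

\subsection{Uniqueness of the optimality}

On saddle copulas, near optimality leaves almost no freedom in the choice of the measure.

\begin{proposition}[Stability of optimal measures]\label{prop:rigid}
If a measure of concordance $\kappa$ attains $s$ with unknown margins, then
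\[
\bigl|S(\kappa(C))-\arcsin\beta_0(C)\bigr|\le\frac{\pi-\Lambda(s)}2,\qquad C\in\mathcal S .
\]
In particular, every measure of concordance satisfies
\[
\sup_{C\in\mathcal S}\Bigl|\kappa(C)-\frac2\pi\arcsin\beta_0(C)\Bigr|\le\pi\sqrt{\Ru(\kappa)}-2 .
\]
\end{proposition}

By Example~\ref{ex:saddle}, $\beta_0$ and $\beta$ differ on some Archimedean copulas. With unknown margins, the criterion therefore singles out $\beta_0$ and not $\beta$.

\section{Comparison with $\kappa_G$ and Kendall's tau}\label{sec:classical}

With known margins, the uniqueness result of \cite{KH} over $\mathcal C_2$ extends, in a quantitative form, to all measures of degree one and all estimators. With unknown margins, this whole class is bounded away from the optimum.

\begin{proposition}[Measures of degree one]\label{prop:affine}
Let $\kappa$ be a measure of concordance of degree one. Then
\begin{enumerate}
\item $\Rk(\kappa)\ge1+\frac1{16}\sup_{C\in\mathcal C_2}|\kappa(C)-\beta(C)|^2$, so that $\Rk(\kappa)=1$ if and only if $\kappa=\beta$;
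\item $\Ru(\kappa)>11/10$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Worst asymptotic risks of $\beta$, $\rho_{\mathrm S}$ and $\tau$]\label{prop:classical}
We have
\[
\Ru(\beta)\ge4,\qquad\frac{3125}{1296}\le\Ru(\rho_{\mathrm S})\le3,\qquad\Ru(\tau)=\frac{27}{16}.
\]
\end{proposition}

The upper bound for $\rho_{\mathrm S}$ is Hoeffding's bound for $U$-statistics \cite{hoeffding}, and that for $\tau$ follows from a theorem of Ahlswede and Katona \cite{AK}. For small $\eps>0$ we obtain
\[
\Ru(\beta_\eps)<\Ru(\tau)<\Ru(\rho_{\mathrm S})<\Ru(\beta).
\]
In particular, the preference for $\beta$ over $\rho_{\mathrm S}$ established in \cite{KH} is reversed, in terms of worst risk, when the margins are unknown.

\section{Concluding remarks and discussion}\label{sec:conclusion}

We have determined how accurately a measure of concordance can be estimated when nothing is known about the continuous margins. Not knowing them leaves the optimal worst risk unchanged, but it changes the optimal measure: the medians have to be replaced by a mountain pass. The results have the following limitations.
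\begin{itemize}
\item Uniqueness is proved on $\mathcal S$ only. We do not claim that nearly optimal measures agree on all copulas.
\item The constants $30$, $1/16$ and $11/10$ have not been optimized. We have not determined $\Ru(\rho_{\mathrm S})$, or the best measure of degree one for unknown margins.
\item The asymptotics are uniform in the copula for fixed $\eps$, and they do not say how to choose $\eps$ for a given $n$. Computing $\hat\beta_0$ up to $O(1/n)$ is a bottleneck path problem on the grid of ranks, while $\hat\beta_\eps$ requires in addition an average over $Z$.
\item As in \cite{KH}, the criterion concerns accuracy of estimation. It does not rank the measures by their power in tests of independence.
\end{itemize}

\section{Proofs}\label{sec:proofs}

We use two facts from plane topology. Divide the boundary of a closed topological disc into four consecutive nondegenerate closed arcs $A_1,B_1,A_2,B_2$.
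\begin{itemize}
\item[(T1)] Every path in the disc from $A_1$ to $A_2$ meets every path in the disc from $B_1$ to $B_2$; see \cite{maehara}.
\item[(T2)] If relatively open sets $O$ and $O'$ cover the disc, then $O$ contains a path from $A_1$ to $A_2$, or $O'$ contains a path from $B_1$ to $B_2$. This is the Hex theorem \cite{gale}, applied to a board that is fine compared with a Lebesgue number of the cover.
\end{itemize}
The functionals $\Phi_1$ and $\Phi_2$ have the following properties.
\begin{itemize}
\item[(P1)] $\Phi_i$ is nondecreasing and $\Phi_i(f+c)=\Phi_i(f)+c$ for $c\in\IR$. Hence $\Phi_i$ is $1$-Lipschitz.
\item[(P2)] $\Phi_i(\psi\circ f)=\psi(\Phi_i(f))$ for every continuous nondecreasing $\psi:\IR\to\IR$.
\item[(P3)] $\Phi_i(f\circ g)=\Phi_i(f)$ if $g(u,v)=(g_1(u),g_2(v))$, where $g_1$ and $g_2$ are continuous nondecreasing maps of $[0,1]$ onto itself.
\item[(P4)] $\Phi_i$ is invariant under exchanging the arguments of $f$. For $\nu(u,v)=(1-u,v)$, we have $\Phi_i(-f\circ\nu)=-\Phi_{3-i}(f)$.
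\item[(P5)] $\Phi_1\le\Phi_2$.
\end{itemize}
Properties (P1), (P2) and (P4) are immediate, and (P5) follows from (T1). Property (P3) is clear if $g$ is a homeomorphism. In general, apply that case to $(1-t)g+t\,\mathrm{id}$ and let $t\downarrow0$.

Since $\sum_{i+j\ge2}4^{-i-j}=5/18$ and $\sum_{i+j\ge2}i\,4^{-i-j}=37/108$, every realization of $Z$ satisfies
\begin{equation}\label{eq:Zbounds}
\|Z\|\le\frac{23}{18},\qquad\|\partial_uZ\|,\ \|\partial_vZ\|\le3,\qquad
\min\{Z(u,u),-Z(u,1-u)\}\ge\frac{13}{18}(2u-1)^2 .
\end{equation}
Moreover, the second derivatives of $Z$ are bounded by an absolute constant, and $Z$ and $\nabla Z$ vanish at $(1/2,1/2)$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:basic}]
1) By (P5), it suffices to rule out $\Phi_1(q_C)<c<c'<\Phi_2(q_C)$. In that case $|c|<1$. By \eqref{eq:boundary}, the four boundary points where $q_C=c$ cut the boundary into four arcs. On the arcs $A_1\ni(0,0)$ and $A_2\ni(1,1)$ we have $q_C\ge c$. On the arcs $B_1,B_2$ containing the other corners we have $q_C\le c$. Apply (T2) to $O=\{q_C>c\}$ and $O'=\{q_C<c'\}$, and extend the resulting path along the arcs to the corners. This gives $\Phi_1(q_C)\ge c$ or $\Phi_2(q_C)\le c'$, a contradiction.

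2) If $g$ consists of the two marginal distribution functions of $P$, then $q_P=q_{C_P}\circ g$. Apply (P3).

3) Extend the segment of slope one through $z_0$ along the boundary to $(0,0)$ and $(1,1)$. By \eqref{eq:boundary}, $q_C$ increases towards these corners, so $\Phi_1(q_C)\ge q_C(z_0)$. By reflection, $\Phi_2(q_C)\le q_C(z_0)$, and (P5) gives equality. If $C\in\mathcal S_0$, then by \eqref{eq:Zbounds} the center minimizes $q_C+\eps Z$ on the diagonal and maximizes it on the antidiagonal. By (P5), $\Phi(q_C+\eps Z)=q_C(1/2,1/2)=\beta(C)$.

4) Monotonicity, continuity and the bound on $|\beta_\eps-\beta_0|$ follow from (P1) and \eqref{eq:Zbounds}. We have $q_{C^\top}(u,v)=q_C(v,u)$ and $q_{C^\nu}=-q_C\circ\nu$, and the law of $Z$ is invariant under the same two operations. So (P4) gives both symmetries. Mixtures of $M$ and $W$ lie in $\mathcal S_0$, so Part~3 gives calibration, and in particular $\beta_\eps(M)=1$.

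5) Fix $t\in[0,1]$. We have $1-q_C(t,v)=2\{t-C(t,v)\}+2\{v-C(t,v)\}$, and both terms are nonnegative. The first is at least $2\{t-C(t,t)\}$ if $v\le t$, and the second is at least this value if $v\ge t$. Every path in $\Gamma_1$ meets $\{u=t\}$, so $\beta_0(C)\le1-2\{t-C(t,t)\}$. Thus $\beta_0(C)=1$ forces $C(t,t)=t$ for all $t$, that is, $C=M$. The value $-1$ is treated by reflection.
\end{proof}

The next three lemmas prepare the proofs of Propositions~\ref{prop:var0} and~\ref{prop:clt}.

\begin{lemma}[Locality]\label{lem:local}\hfill
\begin{enumerate}
\item Let $C\in\mathcal C_2$, $\delta>0$ and $N_\delta=\{z:|q_C(z)-\beta_0(C)|\le2\delta\}$. If $f,\tilde f\in\mathcal F$ have norm at most $\delta$, then
\[
|\Phi(q_C+f)-\Phi(q_C+\tilde f)|\le\sup_{N_\delta}|f-\tilde f| .
\]
\item If $f$ has a strict pass at $z_0$, then $\{\Phi(f+th)-\Phi(f)\}/t\to h(z_0)$ as $t\downarrow0$, for every $h\in\mathcal F$.
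\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\psi$ be the projection of $\IR$ onto $[\beta_0(C)-\delta,\beta_0(C)+\delta]$. By Proposition~\ref{prop:basic} Part~1 and (P1), $\Phi_i(q_C+f)$ lies in this interval. By (P2), it therefore equals $\Phi_i(\psi\circ(q_C+f))$, and the same holds for $\tilde f$. The functions $\psi\circ(q_C+f)$ and $\psi\circ(q_C+\tilde f)$ agree outside $N_\delta$, so (P1) gives the claim.

2) Let $\gamma_1$ and $\gamma_2$ be the two paths. By (P5),
\[
\min_{\gamma_1}(f+th)\le\Phi(f+th)\le\max_{\gamma_2}(f+th),
\]
and in particular $\Phi(f)=f(z_0)$. Any minimizers $z_t$ on the left converge to $z_0$, by compactness and uniqueness. The left side is thus at least $f(z_0)+th(z_t)=f(z_0)+th(z_0)+o(t)$. The right side is treated in the same way.
\end{proof}

Let $\mathcal A$ be the space of maps $a(u,v)=(a_1(u),a_2(v))$ with $a_1,a_2$ continuous on $[0,1]$, normed by $\|a\|=\|a_1\|+\|a_2\|$.

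\begin{lemma}[Empirical processes]\label{lem:emp}
Let the $n$th sample be drawn from $C_n$, where $C_n\to C$. There are random maps $g_n$ as in {\rm(P3)} such that
\[
h_n=\sqrt n\,(q_{\hat C_n}\circ g_n-q_{C_n}),\qquad a_n=\sqrt n\,(g_n-\mathrm{id})
\]
satisfy $\sup_n\E(\|h_n\|+\|a_n\|)^4<\infty$ and $(h_n,a_n)\darrow(\mathbb G,\mathbb B)$ in $\mathcal F\times\mathcal A$. The limit is centered Gaussian, and its law depends only on $C$. Moreover, $\Var\mathbb G(z)=1-q_C^2(z)$, and both components of $\mathbb B$ are standard Brownian bridges.
\end{lemma}

\begin{proof}
Let $H_n$ be the empirical distribution function, with margins $F_{n1}$ and $F_{n2}$, and let $\alpha_n=\sqrt n(H_n-C_n)$. Lower left quadrants form a Vapnik--Chervonenkis class. Hence $\alpha_n$ converges weakly in the supremum norm to the $C$-Brownian bridge, which has continuous paths, and $\E\|\alpha_n\|^4$ is bounded; see \cite[Section~2.8.3 and Theorem~2.14.1]{VW}.

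Let $g_{nj}$ be the piecewise linear function that fixes $0$ and $1$ and maps the $i$th order statistic of the $j$th coordinate to $i/(n+1)$. Then $\|g_{nj}-F_{nj}\|\le1/n$. We have $\hat C_n(F_{n1}(u),F_{n2}(v))=H_n(u,v)$, and $q_{\hat C_n}$ is $2$-Lipschitz in each argument. Up to uniform errors of at most $4/\sqrt n$, it follows that
\[
h_n(u,v)=4\alpha_n(u,v)-2\alpha_n(u,1)-2\alpha_n(1,v),\qquad a_n(u,v)=(\alpha_n(u,1),\alpha_n(1,v)).
\]
The first expression is the centered and scaled sample mean of variables with values $\pm1$ and expectation $q_{C_n}(u,v)$. All claims follow.
\end{proof}

Write $\E_Z$ for the expectation over $Z$ alone. By (P3),
\begin{equation}\label{eq:key}
\hat\beta_\eps=\E_Z\,\Phi\bigl(q_{C_n}+n^{-1/2}h_n+\eps Z\circ(\mathrm{id}+n^{-1/2}a_n)\bigr).
\end{equation}
Thus the error $a_n$ in the margins enters only with the factor $\eps$. The right side is a function of $(h_n,a_n)$. By Skorokhod's representation and the moment bound, we may therefore assume that $(h_n,a_n)\to(\mathbb G,\mathbb B)$ almost surely and in $L^2$.

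\begin{lemma}[Smoothing]\label{lem:smooth}
Fix $\eps>0$. For $f,h\in\mathcal F$, $a\in\mathcal A$ and $t>0$, put
\[
\Delta_{f,t}(h,a)=\frac1t\,\E_Z\bigl[\Phi\bigl(f+\eps Z+t(h+\eps\nabla Z\cdot a)\bigr)-\Phi(f+\eps Z)\bigr].
\]
For each $f$ there is a linear functional $L_f$ on $\mathcal F\times\mathcal A$ such that $\Delta_{f_n,t_n}(h_n,a_n)\to L_f(h,a)$ for all deterministic sequences $f_n\to f$, $t_n\downarrow0$, $h_n\to h$ and $a_n\to a$. Moreover, $|L_f(0,a)|\le3\eps\|a\|$, and $L_f(h,0)=\int h\,\rd\mu_f$ for a probability measure $\mu_f$ on $[0,1]^2$.
\end{lemma}

\begin{proof}
By (P1) and \eqref{eq:Zbounds},
\begin{equation}\label{eq:lip}
|\Delta_{f,t}(h,a)-\Delta_{f,t}(\tilde h,\tilde a)|\le\|h-\tilde h\|+3\eps\|a-\tilde a\|,
\end{equation}
so we may take $(h_n,a_n)=(h,a)$.

Fix an integer $m\ge2$. For each $(i,j)$ with $2\le i+j\le m$, split the range of $\xi_{ij}$ into $m$ equal intervals. This partitions the probability space into finitely many cells $Q$. Given $Q$, the $\xi_{ij}$ are still independent and uniform on nondegenerate intervals. Put $\Psi_Q(f)=\E[\Phi(f+\eps Z)\mid Q]$.

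Let $e=x^iy^j$ with $i+j\ge2$. Given $Q$, write $\eps Z=Y+\eta e$, where $\eta$ is uniform on some interval $[l,r]$ and independent of $Y$. Then
\[
\Psi_Q(f+te)=\frac1{r-l}\int_{l+t}^{r+t}\E[\Phi(f+Y+we)\mid Q]\,\rd w .
\]
So the derivative of $\Psi_Q$ in the direction $e$ exists at every $f$ and equals
\[
\frac1{r-l}\,\E[\Phi(f+Y+re)-\Phi(f+Y+le)\mid Q],
\]
which is continuous in $f$. The derivative in the direction of the constant function $1$ equals $1$.

Let $\mathcal F_0$ be the linear span of $1$ and these monomials. By the mean value theorem, applied to one direction at a time, the limit
\[
D_Q(h)=\lim_{n\to\infty}\frac{\Psi_Q(f_n+t_nh)-\Psi_Q(f_n)}{t_n}
\]
exists for $h\in\mathcal F_0$. It is linear in $h$ and depends on the sequences only through $f$. The space $\mathcal F_0$ is an algebra containing $1$, $x^3$ and $y^3$, so it is dense in $\mathcal F$ by the Stone--Weierstrass theorem. The quotients are $1$-Lipschitz in $h$. Hence the same statements hold for all $h\in\mathcal F$.

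Let $Z_Q=\E[Z\mid Q]$. On $Q$, both partial derivatives of $Z-Z_Q$ are bounded by
\[
\delta_m=\frac2m\sum_{i+j\le m}(i+j)4^{-i-j}+2\sum_{i+j>m}(i+j)4^{-i-j},
\]
and $\delta_m\to0$. Replacing $\nabla Z$ by $\nabla Z_Q$ on each cell changes $\Delta_{f_n,t_n}(h,a)$ by at most $\eps\delta_m\|a\|$. Therefore its upper and lower limits both lie within $\eps\delta_m\|a\|$ of
\[
\sum_Q\Pr(Q)\,D_Q(h+\eps\nabla Z_Q\cdot a),
\]
which is linear in $(h,a)$. Letting $m\to\infty$ shows that the limit $L_f(h,a)$ exists, is linear, and does not depend on the sequences. The bound on $L_f(0,a)$ follows from \eqref{eq:lip}. By (P1), $L_f(\cdot,0)$ is positive and $L_f(1,0)=1$, so the Riesz representation theorem provides $\mu_f$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:var0}]
We may assume $P=C$.

1) Given a sample in $(0,1)^2$ without ties, spread mass $1/n$ uniformly over a small square centered at each observation. If the squares are small enough, the resulting distribution $\tilde P$ has copula $\hat C_n$. So $\hat\beta_0=\Phi(q_{\tilde P})$ by Proposition~\ref{prop:basic} Part~2. Replacing one observation changes $q_{\tilde P}$, and hence $\hat\beta_0$, by at most $2/n$. Given all observations but one, the variance of $\hat\beta_0$ is therefore at most $1/n^2$. By the Efron--Stein inequality \cite[Chapter~3]{BLM}, $\Var(\hat\beta_0)\le1/n$.

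2) We first recall a Gaussian inequality. If $F:\mathcal F\to\IR$ satisfies $|F(h)-F(\tilde h)|\le\sup_N|h-\tilde h|$ for some $N\subseteq[0,1]^2$, then
\begin{equation}\label{eq:poincare}
\Var F(\mathbb G)\le\sup_{z\in N}\Var\mathbb G(z).
\end{equation}
To see this, expand $\mathbb G=\sum_i\zeta_i\psi_i$ with $\psi_i\in\mathcal F$ and independent standard normal $\zeta_i$, where the series converges in $L^2$ for the supremum norm. By the Cauchy--Schwarz inequality, $F(\sum_{i\le m}\zeta_i\psi_i)$ is a Lipschitz function of $(\zeta_1,\dots,\zeta_m)$ with constant $\sup_N(\sum_i\psi_i^2)^{1/2}$. Apply the Gaussian Poincar\'e inequality \cite[Chapter~3]{BLM} and let $m\to\infty$.

Fix $\delta>0$, let $[\,\cdot\,]_\delta$ denote truncation to $[-\delta,\delta]$, and put
\[
F_n(h)=\sqrt n\,\bigl\{\Phi(q_C+[h/\sqrt n]_\delta)-\Phi(q_C)\bigr\}.
\]
By Lemma~\ref{lem:local} Part~1 and \eqref{eq:poincare},
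\[
\Var F_n(\mathbb G)\le\sup_{N_\delta}(1-q_C^2)\le1-\beta_0^2(C)+4\delta .
\]
By \eqref{eq:key} with $\eps=0$ and $C_n=C$,
\[
\bigl|\sqrt n\{\hat\beta_0-\beta_0(C)\}-F_n(\mathbb G)\bigr|\le\|h_n-\mathbb G\|+(\|\mathbb G\|-\delta\sqrt n)_+ ,
\]
and the right side tends to zero in $L^2$. Let $n\to\infty$ and then $\delta\downarrow0$.

3) Let $z_0$ be the strict pass. By \eqref{eq:key}, (P1) and Lemma~\ref{lem:local} Part~2, $\sqrt n\{\hat\beta_0-\beta_0(C)\}\to\mathbb G(z_0)$. The limit has variance $1-q_C^2(z_0)=1-\beta_0^2(C)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:clt}]
Put $E_n=\sqrt n\{\hat\beta_\eps-\beta_\eps(C_n)\}$ and $L=L_{q_C}$. By \eqref{eq:key}, (P1) and Taylor's formula for $Z$,
\[
E_n=\Delta_{q_{C_n},\,n^{-1/2}}(h_n,a_n)+O(\|a_n\|^2/\sqrt n),\qquad|E_n|\le\|h_n\|+3\eps\|a_n\| .
\]
By Lemmas~\ref{lem:emp} and~\ref{lem:smooth}, $E_n\to L(\mathbb G,\mathbb B)$ almost surely and in $L^2$. Since $L$ is a bounded linear functional, the limit is centered normal. Let $\sigma_\eps^2(C)$ be its variance.

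Take $\delta=3\eps/2$, and let $h(z)$ be the distance from $z$ to $N_\delta$. By \eqref{eq:Zbounds}, $\|\eps Z+th\|\le\delta$ for all small $t$. Lemma~\ref{lem:local} Part~1 then gives $L(h,0)=0$, so $\mu_{q_C}$ is concentrated on $N_\delta$. On this set $|q_C-\beta_\eps(C)|\le9\eps/2$. By Jensen's inequality,
\[
v:=\E L(\mathbb G,0)^2\le\int(1-q_C^2)\,\rd\mu_{q_C}\le\min\{1,\ 1-\beta_\eps^2(C)+9\eps\}.
\]
Each component of $\mathbb B$ satisfies $\Pr(\|\mathbb B_j\|>t)\le2e^{-2t^2}$, so $\E\|\mathbb B_j\|^2\le1$. Hence $L(0,\mathbb B)$ has $L^2$-norm at most $6\eps$, and
\[
\sigma_\eps^2(C)\le(\sqrt v+6\eps)^2\le v+12\eps+36\eps^2\le1-\beta_\eps^2(C)+30\eps .
\]

If $C\in\mathcal S_0$, then by \eqref{eq:Zbounds} every realization of $q_C+\eps Z$ has a strict pass at $(1/2,1/2)$, where $\nabla Z=0$. Lemma~\ref{lem:local} Part~2 and dominated convergence give $L(h,a)=h(1/2,1/2)$ for all $(h,a)$. Thus $\sigma_\eps^2(C)=1-\beta^2(C)$.
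\end{proof}

The lower bounds rest on the next lemma. Its proof is the van Trees argument \cite{GL}, arranged so that $\kappa$ need not be differentiable.

\begin{lemma}[Information inequality]\label{lem:info}
Suppose that $\kappa$ attains $s$ with unknown margins and $P_+,P_-\in\mathcal P$, or that it does so with known margins and $P_+,P_-\in\mathcal C_2$. For $\theta\in[-1,1]$, let
\[
P_\theta=\frac{1+\theta}2P_++\frac{1-\theta}2P_-,\qquad k(\theta)=\kappa(C_{P_\theta}),\qquad\ell=\frac{\rd P_+}{\rd P_0}-1,
\]
and for $|\theta|<1$ let $I(\theta)=\int\ell^2/(1+\theta\ell)\,\rd P_0$.
\begin{enumerate}
\item If $k$ has a right derivative $k'(\theta)$ at $\theta\in(-1,1)$, then
\[
k'(\theta)^2\le s^2(k(\theta))\,I(\theta)\le\frac{s^2(k(\theta))}{1-\theta^2}.
\]
\item For $-1\le\theta<\theta'\le1$,
\[
\Bigl|\int_{k(\theta)}^{k(\theta')}\frac{\rd x}{s(x)}\Bigr|\le\arcsin\theta'-\arcsin\theta .
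\]
\end{enumerate}
\end{lemma}

\begin{proof}
The uniform distance between two copulas $C_P$ and $C_{P'}$ is at most three times that between the distribution functions of $P$ and $P'$. So $k$ is continuous. We have $|\ell|\le1$ and $\int\ell\,\rd P_0=0$, and $I$ is continuous. The function $t\mapsto t^2/(1+\theta t)$ is convex on $[-1,1]$, and bounding it by its chord gives $I(\theta)\le1/(1-\theta^2)$.

We may assume $|T_n|\le1$. Let $\lambda=\varphi^2$ be a probability density, with $\varphi$ smooth and compactly supported in $(-1,1)$. Let $p_\theta$ be the density of the sample with respect to $P_0^{\otimes n}$. Then
\[
\iint\{T_n-k(\theta)\}\,\partial_\theta\{\lambda(\theta)p_\theta\}\,\rd P_0^{\otimes n}\,\rd\theta=-\int k\lambda' .
\]
Write $\partial_\theta(\lambda p_\theta)=\varphi\,(2\varphi'+\varphi\,\partial_\theta\log p_\theta)\,p_\theta$. The score has mean zero and variance $nI(\theta)$, so the Cauchy--Schwarz inequality yields
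\[
\Bigl(\int k\lambda'\Bigr)^2\le\int\lambda(\theta)\,\E_{P_\theta}\{T_n-k(\theta)\}^2\,\rd\theta\,\Bigl(4\int\varphi'^2+n\int\lambda I\Bigr).
\]
Letting $n\to\infty$ gives $(\int k\lambda')^2\le\int\lambda\,s^2(k)\cdot\int\lambda I$.

Apply this to the translates of a symmetric mollifier $\lambda_\delta$. On any compact subinterval of $(-1,1)$ and for small $\delta$, we obtain
\[
|(k*\lambda_\delta)'|\le\{(s^2(k)*\lambda_\delta)\,(I*\lambda_\delta)\}^{1/2}.
\]
Integrating and letting $\delta\downarrow0$ gives
\[
|k(\theta')-k(\theta)|\le\int_\theta^{\theta'}s(k(t))\sqrt{I(t)}\,\rd t,\qquad-1<\theta<\theta'<1 .
\]
This proves Part~1. It also shows that $k$ is locally Lipschitz on $(-1,1)$, with $|k'(t)|\le s(k(t))/\sqrt{1-t^2}$ almost everywhere.

For Part~2, assume $k(\theta)\ne k(\theta')$. Pass to a subinterval with the same values of $k$ at its ends, in whose interior $k$ lies strictly between these values. In that interior, $S\circ k$ is locally Lipschitz and $|(S\circ k)'(t)|\le1/\sqrt{1-t^2}$ almost everywhere. Integrate, using monotone convergence at the ends.
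\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
1) Apply Lemma~\ref{lem:info} Part~2 with $P_+=M$, $P_-=W$, $\theta=-1$ and $\theta'=1$.

2) \emph{Sufficiency.} Suppose $\Lambda(s)<\pi$. Choose $\eps\in(0,1/4]$ so small that $A=\arcsin\{(1+30\eps)^{-1/2}\}\ge S(1)$, and put
\[
\phi(b)=S^{-1}\Bigl(\frac{S(1)}A\arcsin\frac b{\sqrt{1+30\eps}}\Bigr),\qquad b\in[-1,1].
\]
The derivative of $S^{-1}$ is $s\circ S^{-1}$, which is continuous on $[-S(1),S(1)]$. So $\phi$ is an odd, increasing, continuously differentiable bijection of $[-1,1]$, and
\begin{equation}\label{eq:phi}
\phi'(b)^2\,(1-b^2+30\eps)\le s^2(\phi(b)).
\end{equation}
Thus $\kappa=\phi\circ\beta_\eps$ is a measure of concordance. Let $T_n=\phi(\hat\beta_\eps)$ and $C_n\to C$. By Proposition~\ref{prop:clt} and the mean value theorem, $\sqrt n\{T_n-\kappa(C_n)\}$ converges in law, together with its second moment, to a centered normal variable. The limiting variance $\phi'(\beta_\eps(C))^2\sigma_\eps^2(C)$ vanishes at $M$ and $W$, and by \eqref{eq:phi} it is at most $s^2(\kappa(C))$. Since $\mathcal C_2$ is compact and $s\circ\kappa$ is continuous, a subsequence argument shows that $\kappa$ attains $s$ with unknown margins.

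\emph{Necessity.} By Part~1, it remains to exclude the case where $\kappa$ attains $s$ with unknown margins and $\Lambda(s)=\pi$. We use Proposition~\ref{prop:rigid}, whose proof below does not rely on this step. It gives $\kappa=\phi\circ\beta_0$ on $\mathcal S$, where now $\phi=S^{-1}\circ\arcsin$. We show that estimating $\kappa$ then includes estimating the largest of many cell probabilities, and apply the standard second moment method for mixtures (see, for example, \cite{CL}).

Let $K=400$, and let $Q_l$ be uniform on the antidiagonal of $[l-1,l]^2$ for $l=1,\dots,K$. For a positive probability vector $p$, put $t_l=p_1+\dots+p_l$ and $t_0=0$. The copula $O_p$ of $\sum_lp_lQ_l$ equals $\max(t_{l-1},u+v-t_l)$ on $[t_{l-1},t_l]^2$, and $M$ outside these squares. Let $(u_0,u_0)$ be the center of a largest square $[t_{l-1},t_l]^2$. Then $u_0$ maximizes $u-O_p(u,u)$, and $O_p(u_0+t,u_0-t)\le t_{l-1}=O_p(u_0,u_0)$. So this point is a saddle, and
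\[
\kappa(O_p)=\phi\bigl(1-2\max_lp_l\bigr).
\]

Put $c=\{\log K/(K-1)\}^{1/2}$, and define
\[
p^0_l=\frac1K,\qquad p^j_l=\frac1K+\frac c{\sqrt n}\Bigl(\one_{\{l=j\}}-\frac1K\Bigr),\qquad j,l=1,\dots,K .
\]
Write $\E_j$ for the expectation under $p^j$. Let $b=1-2/K$, $\kappa_0=\phi(b)$ and $s_0=s(\kappa_0)>0$. The value of $\kappa$ under $p^0$ is $\kappa_0$, and under each of $p^1,\dots,p^K$ it is $\kappa_n=\phi(b-2c(1-1/K)/\sqrt n)$. Since $\phi'(b)=s_0/\sqrt{1-b^2}$ and $1-b^2=4(K-1)/K^2$,
\[
\sqrt n\,|\kappa_n-\kappa_0|\to s_0\,c\sqrt{K-1}=s_0\sqrt{\log K}.
\]
Let $\mathcal L_j$ be the likelihood ratio of the sample under $p^j$ with respect to $p^0$. Then
\[
\E_0[\mathcal L_i\mathcal L_j]=\Bigl\{1+\frac{c^2(K\one_{\{i=j\}}-1)}n\Bigr\}^n .
\]
This is at most $K$ for $i=j$ and at most $1$ otherwise. So $\bar{\mathcal L}=K^{-1}\sum_j\mathcal L_j$ satisfies $\E_0\bar{\mathcal L}^2\le2$. By the triangle and Cauchy--Schwarz inequalities,
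\begin{align*}
|\kappa_n-\kappa_0|&\le\E_0\bigl[\bar{\mathcal L}\,|T_n-\kappa_n|\bigr]+\E_0\bigl[\bar{\mathcal L}\,|T_n-\kappa_0|\bigr]\\
&\le\max_{1\le j\le K}\{\E_j(T_n-\kappa_n)^2\}^{1/2}+\{2\,\E_0(T_n-\kappa_0)^2\}^{1/2}.
\end{align*}
Multiply by $\sqrt n$ and let $n\to\infty$. Since $\kappa$ attains $s$, we get $\sqrt{\log K}\le1+\sqrt2$. This is false, because $\log400>5.9>(1+\sqrt2)^2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:risk}]
The constant profile $\sqrt r$ has $\Lambda=2/\sqrt r$, so Part~1 follows from Proposition~\ref{prop:main}. If $\kappa$ is calibrated, then $k(\theta)=\theta$ for $P_+=M$ and $P_-=W$. Lemma~\ref{lem:info} Part~1 at $\theta=0$ gives $\Rk(\kappa)\ge1$. The bound on $\Ru(\beta_\eps)$ follows from Proposition~\ref{prop:clt} and the compactness of $\mathcal C_2$.
\end{proof}

The remaining proofs use the copulas
\[
B_{c,d}(u,v)=\max\{W(u,v),\ \min(u-c,v-d)\},\qquad c,d\ge0,\quad c+d\le1 .
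\]
The copula $B_{c,d}$ spreads mass $1-c-d$ uniformly over the segment from $(c,d)$ to $(1-d,1-c)$. It spreads the remaining mass uniformly over the parts of the antidiagonal where $u\le c$ or $u\ge1-d$. For $0<c+d<1$, we call these two parts, normalized to have mass one, its \emph{increasing} and \emph{decreasing components}. They belong to $\mathcal P$, and their copulas are $M$ and $W$.

\begin{proof}[\bf Proof of Proposition~\ref{prop:rigid}]
Put $\delta=\pi/2-S(1)$, which is nonnegative by Proposition~\ref{prop:main} Part~1. Let $C$ have a saddle $(u_0,v_0)$, and let $b=\beta_0(C)=q_C(u_0,v_0)$. Since $\mathcal S$ is closed under $C\mapsto C^\nu$ and $S$ is odd, it suffices to prove
\[
S(\kappa(C))\ge\arcsin b-\delta .
\]
This is trivial for $b=-1$. It also holds for $b=1$, since then $C=M$. So assume $|b|<1$.

Define $c$ and $d$ by $d-c=v_0-u_0$ and $c+d=(1-b)/2$. Evaluating \eqref{eq:boundary} at an end of the segment of slope one through the saddle gives $1-2|u_0-v_0|\ge b$. Hence $c,d\ge0$. On that segment, the inequality $q_C\ge b$ reads $C(c+t,d+t)\ge t$. Whenever $t=\min(u-c,v-d)\ge0$, it follows that $C(u,v)\ge C(c+t,d+t)\ge t$. Thus $C\ge B_{c,d}$.

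Let $P_+$ and $P_-$ be the increasing and decreasing components of $B_{c,d}$. In the notation of Lemma~\ref{lem:info}, $B_{c,d}=P_b$ and $k(1)=1$. By monotonicity of $\kappa$ and Part~2 of that lemma,
\[
S(\kappa(C))\ge S(k(b))\ge S(1)-\Bigl(\frac\pi2-\arcsin b\Bigr)=\arcsin b-\delta .
\]

For the last claim, assume $r=\Ru(\kappa)<\infty$ and take $s=\sqrt r$. Note that $\sqrt r\ge2/\pi$ by Proposition~\ref{prop:main} Part~1. On $\mathcal S$, both $|\kappa-\sqrt r\arcsin\beta_0|$ and $(\sqrt r-2/\pi)|\arcsin\beta_0|$ are at most $\pi\sqrt r/2-1$. Adding these bounds gives the claim.
\end{proof}

If $P_+$ and $P_-$ are the increasing and decreasing components of $B_{0,1/2}$, then
\begin{equation}\label{eq:corner}
C_{P_\theta}=B_{0,(1-\theta)/2},\qquad\theta\in[-1,1].
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:affine}]
With $x$ and $y$ as in \eqref{eq:Z}, put $r=\max(|x|,|y|)$. For $0<p<1$, write $B^p=B_{(1-p)/2,(1-p)/2}$ and $w_p=\{1+\kappa(B^p)\}/2$. Then
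\begin{equation}\label{eq:pyramid}
M-W=\frac{1-r}2,\qquad B^p-W=\frac{(p-r)_+}2 .
\end{equation}
We first show that
\begin{equation}\label{eq:V}
\Rk(\kappa)\ge V_p:=\frac{w_p^2}p+\frac{(1-w_p)^2}{1-p}=1+\frac{(w_p-p)^2}{p(1-p)} .
\end{equation}
For $\eta\in[-1,1]^2$, let $D_\eta$ be the copula whose density with respect to $(M+W)/2$ is $1+\eta_1\sgn(xy)$ on $\{r\le p\}$ and $1+\eta_2\sgn(xy)$ on $\{r>p\}$. It is affine in $\eta$, with $D_{(0,0)}=(M+W)/2$, $D_{(1,1)}=M$ and $D_{(1,-1)}=B^p$. Hence $\kappa(D_\eta)=w_p\eta_1+(1-w_p)\eta_2$. Take $\eta=t\,(w_p/p,(1-w_p)/(1-p))$ for a small $t>0$, and $P_\pm=D_{\pm\eta}$. Then $k'(0)=tV_p$ and $I(0)=t^2V_p$, so Lemma~\ref{lem:info} Part~1 gives \eqref{eq:V}.

1) Given $C$, let $C'$ be the mixture of $M$ and $W$ with $C'(1/2,1/2)=C(1/2,1/2)$. Then $\kappa(C')=\beta(C)$. The function $C-C'$ vanishes at the center, is $1$-Lipschitz in each argument, and is bounded in absolute value by $M-W$. By \eqref{eq:pyramid},
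\[
|C-C'|\le\min(r,1-r)=2M+2W-4B^{1/2}.
\]
Thus $(C+4B^{1/2})/5\le(C'+2M+2W)/5$, and the same holds with $C$ and $C'$ exchanged. Since $\kappa$ is monotone and affine, $|\kappa(C)-\beta(C)|\le4|\kappa(B^{1/2})|$. By \eqref{eq:V}, $\Rk(\kappa)\ge1+\kappa(B^{1/2})^2$, which proves the inequality. The canonical estimator shows that $\Rk(\beta)\le1$.

2) We claim that $B^{1/3}-W\le B_{0,1/3}-B_{0,1/2}$. The right side is nonnegative, and the left side vanishes outside $[1/3,2/3]^2$. On that square the claim reads
\[
\min\bigl(u-\tfrac13,\ v-\tfrac13,\ \tfrac23-u,\ \tfrac23-v\bigr)\le\min\bigl(v-\tfrac13,\ \tfrac23-u,\ \tfrac16\bigr),
\]
which is true. Since $\kappa$ is monotone and affine, $2w_{1/3}\le\kappa(B_{0,1/3})-\kappa(B_{0,1/2})$.

Suppose $\Ru(\kappa)\le1.1$. Lemma~\ref{lem:info} Part~2, applied to \eqref{eq:corner} with $\theta=0$ and $\theta'=1/3$, gives $2w_{1/3}\le\sqrt{1.1}\,\arcsin(1/3)<0.36$. By \eqref{eq:V},
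\[
\Ru(\kappa)\ge\Rk(\kappa)\ge1+\frac92\Bigl(\frac13-0.18\Bigr)^2>1.1,
\]
a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:classical}]
Along the family \eqref{eq:corner}, with $p=(1+\theta)/2$, we have
\[
\beta=2\max(\theta,0)-1,\qquad\rho_{\mathrm S}=2p^3-1,\qquad\tau=2p^2-1 .
\]
Lemma~\ref{lem:info} Part~1 gives $\Ru(\kappa)\ge(1-\theta^2)k'(\theta)^2$. For $\beta$, this bound equals $4$ at $\theta=0$. For $\rho_{\mathrm S}$, it is $36p^5(1-p)$, which equals $3125/1296$ at $p=5/6$. For $\tau$, it is $16p^3(1-p)$, which equals $27/16$ at $p=3/4$.

For the upper bounds, let $(X_i,Y_i)$ be the observations. We have $\rho_{\mathrm S}=\E[3\sgn(X_1-X_2)\sgn(Y_1-Y_3)]$. The symmetrization of this kernel equals $1$ on the rank patterns $123$, $132$ and $213$, and $-1$ on the other three. A $U$-statistic of order $m$ has variance at most $m/n$ times that of its kernel \cite{hoeffding}. Hence $\Ru(\rho_{\mathrm S})\le3$.

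Finally, let $d(z)$ be the probability that an observation is concordant with the point $z$, and let $e=\int d\,\rd P$. The usual sample version of $\tau$ is unbiased, and $n$ times its variance is $16\Var_P(d)+O(1/n)$, uniformly in $P$ \cite{hoeffding}. We use the Ahlswede--Katona theorem \cite{AK} in its limit form (see \cite{RW}): the degree function $d$ of any symmetric measurable kernel with values in $[0,1]$ and mean $e$ satisfies
\[
\int d^2\,\rd P\le\max\{e^{3/2},\ (1-e)^{3/2}+2e-1\}.
\]
Therefore
\[
\Var_P(d)\le\max\{e^{3/2}-e^2,\ (1-e)^{3/2}-(1-e)^2\}\le\frac{27}{256},
\]
and $\Ru(\tau)\le27/16$.
\end{proof}

\end{document}
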